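\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Optimal accelerated complexity of the heavy-ball method\\ with Armijo-type curve searches in nonconvex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the globalization of Polyak's heavy-ball method by backtracking along parabolas, proposed by Donnini, Lapucci and Mansueto. The known complexity bound for this scheme is $\mathcal O(\epsilon^{-2})$. It requires the tentative step to be bounded by a multiple of the gradient, which momentum steps need not be. We first remove this requirement, for monotone and nonmonotone searches. We then improve the rate without changing the algorithm: if the Hessian is Lipschitz continuous, the monotone method with suitable constant parameters reaches an $\epsilon$-stationary iterate within $\mathcal O(\epsilon^{-7/4})$ function and gradient evaluations. No restart rule, averaging, randomization or negative curvature step is added, and the bound matches the lower bound for deterministic first-order methods in all problem constants. The analysis covers every modulus of continuity of the Hessian and also yields a parameter-free variant. Finally, we show that monotonicity is essential: for a fixed gradient stepsize and any positive memory in the decrease condition, the worst-case complexity is $\Theta(\epsilon^{-2})$, however the momentum parameter in $[0,1]$ is tuned.
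\end{abstract}

\noindent\textbf{Mathematics Subject Classification (2020)} 90C26 $\cdot$ 90C30 $\cdot$ 65Y20

\section{Introduction}

This paper concerns the unconstrained problem
\begin{equation}\label{OP}
\min_{x\in\mathbb R^n} f(x),
\end{equation}
where $f$ is possibly nonconvex, is bounded from below and has an $L$-Lipschitz gradient. We ask how many evaluations are needed to find a point with $\|\nabla f(x)\|<\epsilon$, starting from a point $x^0$ with gap $\Delta=f(x^0)-\inf f$.

Polyak's heavy-ball method \cite{polyak} moves from $x^k$ by the step
\[
s_k=-\alpha\nabla f(x^k)+\beta(x^k-x^{k-1}),
\]
which may point uphill. Donnini, Lapucci and Mansueto \cite{DLM} globalized the method by a curve search, in the tradition of \cite{goldfarb}. The point $x^k+s_k$ is tried first. If it fails an Armijo-type test, the algorithm backtracks along a parabola that leaves $x^k$ in a gradient-related direction. Their main complexity result \cite[Proposition 8]{DLM} is an $\mathcal O(\epsilon^{-2})$ bound for the monotone test, under the hypothesis
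\begin{equation}\label{eq:old}
\|s_k\|\le c\|\nabla f(x^k)\|\qquad\text{for all }k.
\end{equation}
The heavy-ball step does not satisfy \eqref{eq:old} with any constant known in advance, and \eqref{eq:old} rules out every rate better than $\epsilon^{-2}$ (Remark \ref{rem:old}). The global convergence theory was later extended to convex constraints \cite{DM}. Momentum methods with gradient-related directions and line searches have $\mathcal O(\epsilon^{-2})$ bounds as well \cite{GMM}.

The order $\epsilon^{-2}$ is optimal when only the gradient is Lipschitz \cite{CDHSlow}. If the Hessian is also $\rho$-Lipschitz, the optimal dimension-free order for deterministic first-order methods is $\Delta L^{1/2}\rho^{1/4}\epsilon^{-7/4}$; the lower bound is due to Zhou \cite{zhou}. This order was first attained up to logarithms by combining Nesterov's method with negative curvature steps \cite{CDHS,JNJ}. Li and Lin \cite{LiLin} removed the logarithms by restarts, and Marumo and Takeda \cite{MT} gave a restarted, parameter-free heavy-ball method for H\"older continuous Hessians. After the analysis of the heavy-ball differential equation in \cite{OMT}, restarts were replaced by a velocity control \cite{US} or by random parameters \cite{hermant}. Each of these algorithms contains a mechanism designed for the accelerated rate. Moreover, the guarantees in \cite{hermant,LiLin,MT,OMT,US} concern averages of the iterates.

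Our main contribution is that the algorithm of \cite{DLM}, as it stands, attains the optimal order. With a monotone search, $\alpha=1/L$ and $\beta=1-(\rho\epsilon/L^2)^{1/4}$, it produces an iterate with $\|\nabla f(x^k)\|<\epsilon$ within
\[
\mathcal O\big(\Delta L^{1/2}\rho^{1/4}\epsilon^{-7/4}\big)
\]
function and gradient evaluations, as $\epsilon\to0$ (Proposition \ref{prop:main}). The result extends to every modulus of continuity of the Hessian, and the H\"older rates of \cite{MT} are a special case. The exponent $7/4$ is not new for first-order methods, and by \cite{zhou} it cannot be lowered. What is new, as far as we know, is that an ordinary Armijo test applied to constant-parameter heavy-ball steps achieves it, at the iterates themselves.

Two further results complete the analysis. The $\mathcal O(\epsilon^{-2})$ bound holds without \eqref{eq:old}, for all values of $\alpha$ and $\beta$, and also for the nonmonotone test, for which \cite{DLM} gives no complexity bound. For the nonmonotone test, however, this order is exact, even when the Hessian is Lipschitz continuous.

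The paper proceeds as follows. Section \ref{sec:general} recalls the method and removes hypothesis \eqref{eq:old}. Section \ref{sec:hb} proves the accelerated bound and describes a parameter-free variant. Section \ref{sec:nm} gives the lower bound for nonmonotone searches, and Section \ref{sec:concl} concludes.

\section{Quadratic curve searches with momentum-type directions}\label{sec:general}

We write $g_k=\nabla f(x^k)$ and $v_k=x^k-x^{k-1}$, with $x^{-1}=x^0$. Given two directions $d_k$ and $s_k$, the method of \cite{DLM} searches along the curve
\begin{equation}\label{eq:curve}
\gamma_k(t)=x^k+td_k+t^2(s_k-d_k)
\end{equation}
for a stepsize such that
\begin{equation}\label{eq:armijo}
f(\gamma_k(t))\le R_k+\sigma t\,g_k^\top d_k,\qquad R_k=\max_{0\le j\le\min\{k,M\}}f(x^{k-j}).
\end{equation}
The choice $M=0$ gives the monotone Armijo rule, and $M\ge1$ gives the nonmonotone rule of \cite{GLL}. The scheme is reported in Algorithm \ref{alg:cs}. We denote by $k_\epsilon$ the first index with $\|g_k\|<\epsilon$.

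\begin{algorithm}[h]
\caption{Quadratic curve search method \cite{DLM}}\label{alg:cs}
\KwData{$x^0\in\mathbb R^n$, $\bar t\in(0,1]$, $\sigma,\delta\in(0,1)$, an integer $M\ge0$.}
\For{$k=0,1,\dots$, as long as $g_k\ne0$}{
Choose $d_k$ and $s_k$, and define $\gamma_k$ by \eqref{eq:curve}\;
Let $t_k$ be the first of $\bar t,\bar t\delta,\bar t\delta^2,\dots$ that satisfies \eqref{eq:armijo}\;
Set $x^{k+1}=\gamma_k(t_k)$\;
}
\end{algorithm}

The results of this section rest on two assumptions.

\begin{assumption}\label{ass:f}
The function $f$ is bounded from below and $\nabla f$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{ass:dir}
There exist $c_1,c>0$ such that, for all $k$,
\[
g_k^\top d_k\le-c_1\|g_k\|^2,\qquad \|d_k\|\le c\|g_k\|,\qquad \|s_k\|\le c(\|g_k\|+\|v_k\|).
\]
\end{assumption}

The last condition is weaker than \eqref{eq:old}. It holds automatically for the heavy-ball step, with $c\ge\max\{\alpha,\beta\}$.

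\begin{remark}\label{rem:old}
Let $f(x)=(1-\kappa)x^2/2$ with $\kappa\in(0,1)$, and take $x^0=\alpha=\bar t=1$, $\beta>0$, $d_k=-g_k$ and $\sigma\le1/2$. The first heavy-ball step is accepted, and $|s_1|/|g_1|=1+\beta/\kappa$. Hence the constant in \eqref{eq:old} cannot be bounded in terms of $L$, $\Delta$ and the parameters. Conversely, if \eqref{eq:old} is enforced with a fixed $c$, then each iteration gains only $\mathcal O(\epsilon^2)$ on a linear piece of slope $\epsilon$. In that case $\Omega(\epsilon^{-2})$ iterations are needed in the worst case, however smooth $f$ is.
\end{remark}

\subsection{Stepsize analysis}

Without \eqref{eq:old}, the stepsizes have no uniform lower bound. A short step, however, shrinks the momentum in proportion, so short steps cannot be frequent.

\begin{proposition}\label{prop:step}
Let Assumptions \ref{ass:f}--\ref{ass:dir} hold and set $z_k=\|g_k\|+\|v_k\|$. Every curve search terminates, and there exists $\Gamma>1$, depending only on $c_1,c,L,\sigma,\delta,\bar t$, such that
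\begin{equation}\label{eq:z}
\|g_k\|\le\Gamma t_kz_k,\qquad z_{k+1}\le\Gamma t_kz_k.
\end{equation}
Consequently, for every integer $N$ with $1\le N\le k_\epsilon$,
\begin{equation}\label{eq:logs}
\sum_{k<N}\log\frac1{t_k}\le N\log\Gamma+\log\frac{\|g_0\|}{\epsilon}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\tau=\min\{\bar t,(1-\sigma)c_1/(2c+5c^2L)\}$ and $0<t\le\tau\|g_k\|/z_k$. Since $\|s_k-d_k\|\le2cz_k$, we have $t\|s_k-d_k\|\le2c\tau\|g_k\|$ and $\|\gamma_k(t)-x^k\|\le3ct\|g_k\|$. The descent lemma gives
\[
f(\gamma_k(t))-f(x^k)-tg_k^\top d_k\le t\tau(2c+5c^2L)\|g_k\|^2\le-(1-\sigma)t\,g_k^\top d_k.
\]
As $R_k\ge f(x^k)$, every such $t$ satisfies \eqref{eq:armijo}. Thus the search terminates with $t_k\ge\delta\tau\|g_k\|/z_k$. Moreover, $\|v_{k+1}\|\le3ct_kz_k$ and $z_{k+1}\le\|g_k\|+(1+L)\|v_{k+1}\|$. So \eqref{eq:z} holds with $\Gamma=1/(\delta\tau)+3c(1+L)$.

Since $z_0=\|g_0\|$, it follows that $\epsilon\le\|g_{N-1}\|\le\Gamma^N\|g_0\|\prod_{k<N}t_k$, which is \eqref{eq:logs}.
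\end{proof}

Iteration $k$ uses one gradient and at most $1+\log(1/t_k)/\log(1/\delta)$ function values. Inequality \eqref{eq:logs} therefore bounds the total cost of backtracking.

\subsection{Complexity analysis}

We combine \eqref{eq:logs} with the usual grouping of nonmonotone iterations into blocks (see, e.g., \cite{CST}).

\begin{proposition}\label{prop:eps2}
Let Assumptions \ref{ass:f}--\ref{ass:dir} hold and let $M\ge0$. Then $k_\epsilon$, and the number of function evaluations in the first $k_\epsilon$ iterations, are at most $C\Delta\epsilon^{-2}$. The constant $C$ depends only on $c_1,c,L,\sigma,\delta,\bar t$ and $M$.
\end{proposition}

\begin{proof}
We may assume that $\ell=\log(\|g_0\|/\epsilon)\ge0$. Since $\|g_0\|^2\le2L\Delta$, we have $1+\ell\le2L\Delta\epsilon^{-2}$.

Let $J\ge\ell$ be a positive integer with $J(M+1)\le k_\epsilon$, and split the first $J(M+1)$ iterations into $J$ consecutive blocks of length $M+1$. By \eqref{eq:logs}, the nonnegative numbers $\log(1/t_k)$ add up to at most $JA$, where $A=1+(M+1)\log\Gamma$. Hence, in at least $J/2$ blocks, all stepsizes are at least $e^{-2A}$.

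By \eqref{eq:armijo}, the sequence $\{R_k\}$ is nonincreasing. If $\{k,\dots,k+M\}$ is one of the blocks above, then \eqref{eq:armijo} also gives $R_{k+M+1}\le R_k-\sigma c_1e^{-2A}\epsilon^2$. Therefore $J\le2e^{2A}\Delta/(\sigma c_1\epsilon^2)$, and
\[
k_\epsilon\le(M+1)\Big(1+\ell+\frac{2e^{2A}\Delta}{\sigma c_1\epsilon^2}\Big).
\]
The bound on function evaluations follows from \eqref{eq:logs}.
\end{proof}

\section{The case of heavy-ball with monotone searches}\label{sec:hb}

From now on, the directions are those used for the heavy-ball method in \cite{DLM}:
\begin{equation}\label{eq:hb}
d_k=-\eta g_k,\qquad s_k=-\alpha g_k+\beta v_k,\qquad\bar t=1.
\end{equation}
We write $\theta=1-\beta$. Our regularity assumption contains Lipschitz continuity of the Hessian as the case $\lambda=0$. Remark \ref{rem:moduli} shows that it also covers every other modulus of continuity.

\begin{assumption}\label{ass:hess}
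The function $f$ is twice continuously differentiable, and there exist $\lambda,\rho\ge0$ such that $\|\nabla^2f(x)-\nabla^2f(y)\|\le\lambda+\rho\|x-y\|$ for all $x,y$.
\end{assumption}

\begin{assumption}\label{ass:par}
The search is monotone ($M=0$), and the parameters are positive and satisfy
\[
\alpha\le\frac1L,\qquad\eta\le\frac\alpha2,\qquad\sigma\le\frac14,\qquad\delta\le\frac12,\qquad\sqrt{\alpha\lambda}\le\theta\le\frac1{10}.
\]
\end{assumption}

The values $\eta/\alpha=1/8$, $\sigma=10^{-7}$ and $\delta=1/2$ used in the experiments of \cite{DLM} are admissible.

Assumptions \ref{ass:f}, \ref{ass:hess} and \ref{ass:par} are in force in Sections \ref{sec:theory} and \ref{sec:compl}. The notation $a\lesssim b$ means that $a\le Cb$ for a constant $C$ depending only on $\sigma$, $\delta$ and $\eta/\alpha$.

\subsection{Theoretical analysis}\label{sec:theory}

The iterates do not change if $(f,\alpha,\eta)$ is replaced by $(\alpha f,1,\eta/\alpha)$. In this subsection we therefore assume that
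\[
\alpha=L=1,\qquad\eta\le\tfrac12,\qquad\lambda\le\theta^2.
\]
Let $G_k=\|g_k\|^2$ and $D_k=f(x^k)-f(x^{k+1})$, with $D_{-1}=0$. By \eqref{eq:curve} and \eqref{eq:armijo},
\begin{equation}\label{eq:basic}
v_{k+1}=t_k^2s_k-t_k(1-t_k)\eta g_k,\qquad
\|v_{k+1}\|\le\beta t_k^2\|v_k\|+t_k\|g_k\|,\qquad
D_k\ge\sigma\eta t_kG_k.
\end{equation}
Assumption \ref{ass:dir} holds with $c_1=\eta$ and $c=1$, so $\Gamma\lesssim1$. By \eqref{eq:z} we have $\|g_k\|\le\Gamma(t_k\|g_k\|+\|v_k\|)$, and hence
\begin{equation}\label{eq:gbound}
G_k\lesssim D_k+\|v_k\|^2.
\end{equation}

For a symmetric matrix $B$, define
\[
W_k(B)=G_k+\theta g_k^\top v_k+v_k^\top Bs_k.
\]
For pure heavy-ball steps on a quadratic with Hessian $B$, this equals $\beta(\|v_k\|^2-v_{k+1}^\top v_{k-1})$ when $k\ge1$. It is thus a discrete Wronskian, and by the classical Abel identity it is multiplied by $\beta$ at each step, whether or not the quadratic is convex. The next lemma is the key step of the analysis. It shows that backtracking along the parabola preserves this decay, and that $W_k$ controls the gradient up to an almost telescoping term.

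\begin{lemma}\label{lem:key}
Let $B$ be symmetric with $\|B\|\le1$, and set $Q(u)=g_k^\top u+\frac12u^\top Bu$ and $r=g_{k+1}-g_k-Bv_{k+1}$. Suppose that
\[
|f(x^k+u)-f(x^k)-Q(u)|\le e\qquad\text{for }u\in\{s_k,-v_k,v_{k+1}\}.
\]
Then
\begin{align}
G_k&\le\beta W_k(B)+D_k-\beta^2D_{k-1}+2e,\label{eq:keya}\\
W_{k+1}(B)&\le\max\{\beta W_k(B),100e\}+r^\top(g_k+g_{k+1}+\theta v_{k+1}).\label{eq:keyb}
\end{align}
\end{lemma}

\begin{proof}
We drop the index $k$ from $g,G,v,s,t$ and write $v_+=v_{k+1}$. Let $q=g^\top Bg\le G$ and
\[
\Psi(u)=G+\theta g^\top u+u^\top B(u+g).
\]
Substituting $\beta v=s+g$ and expanding, we obtain
\begin{equation}\label{eq:id1}
\beta W_k(B)=\Psi(s)=Q(s)+\beta^2Q(-v)+(1+\beta)G-\tfrac12q.
\end{equation}
Likewise, substituting $s_{k+1}=\beta v_+-g_{k+1}$ and $g_{k+1}=g+Bv_++r$, we obtain
\[
W_{k+1}(B)=g_{k+1}^\top(g+r)+\theta g_{k+1}^\top v_++\beta v_+^\top Bv_+
=\Psi(v_+)+r^\top(g+g_{k+1}+\theta v_+).
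\]
So \eqref{eq:keyb} is equivalent to
\begin{equation}\label{eq:goal}
\Psi(v_+)\le\max\{\Psi(s),100e\}.
\end{equation}
Note also that $Q(-v)\ge D_{k-1}-e$.

If $t=1$, then $v_+=s$ and \eqref{eq:goal} is trivial. In this case $Q(s)\ge-D_k-e$, so \eqref{eq:keya} follows from \eqref{eq:id1}.

Suppose now that $t<1$, so that $t\le1/2$. The unit step was rejected and the step $t$ was accepted. Hence
\begin{equation}\label{eq:rej}
Q(s)\ge-\sigma\eta G-e,\qquad Q(v_+)\le-\sigma\eta tG+e.
\end{equation}
Let $Y=\frac74G-\frac12q$, so that $Y\ge\frac54G$. Since $1+\beta-\sigma\eta\ge\frac74$, identity \eqref{eq:id1} gives
\begin{equation}\label{eq:Y}
\Psi(s)+2e\ge Y+\beta^2D_{k-1}\ge Y\ge0.
\end{equation}
The first of these inequalities implies \eqref{eq:keya}.

To prove \eqref{eq:goal}, write $v_+=bs-ag$, where
\[
b=t^2\le\frac14,\qquad a=(1-b)\frac{t\eta}{1+t}\le\frac{1-b}6.
\]
The function $\Psi(u)-2Q(u)=G-(1+\beta)g^\top u+u^\top Bg$ is affine in $u$. Therefore
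\[
\Psi(v_+)=b\Psi(s)+2\big(Q(v_+)-bQ(s)\big)+(1-b)G+a\big((1+\beta)G-q\big).
\]
By \eqref{eq:rej} and $b\le t$, the second term is at most $2(1+b)e\le\frac52e$. Since $0\le(1+\beta)G-q\le2Y-\frac32G$, the last two terms add up to at most
\[
(1-b)\Big(\frac13Y+\frac34G\Big)\le\frac{14}{15}(1-b)Y.
\]
Using \eqref{eq:Y} and $b+\frac{14}{15}(1-b)\le\frac{19}{20}$, we conclude that
\[
\Psi(v_+)\le\frac{19}{20}\big(\Psi(s)+2e\big)+\frac52e\le\frac{19}{20}\Psi(s)+\frac1{20}(100e).
\]
This implies \eqref{eq:goal}.
\end{proof}

Lemma \ref{lem:key} is useful when $f$ is close to a quadratic along the recent iterates. We show that this is so whenever the recent decrease is small. This follows the ``improve or localize'' principle of \cite{JNJ}, which also relies on a mechanical energy.

\begin{definition}
Let $U_m=\sum_{k=0}^m\beta^{(m-k)/16}D_k$. Iteration $m$ is \emph{slow} if $\rho^2U_m\le\theta^6$.
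\end{definition}

In the next two statements we fix a slow iteration $m$, and write $U=U_m$ and $\omega_k=\beta^{-(m-k)/16}$ for $k\le m$. Thus $1\le\omega_k\le\omega_{k-1}\le2\omega_k$. We will repeatedly use the inequality $1-\beta^a\ge a\theta$, valid for $a\in(0,1]$. For $k\le m$ and $0\le p\le8$, we have
\begin{equation}\label{eq:sums}
\sum_{j=0}^k\beta^{k-j}D_j\le\omega_kU,\qquad\sum_{j=0}^k\beta^{k-j}\omega_j^p\le\frac{2\omega_k^p}\theta.
\end{equation}

\begin{lemma}\label{lem:vel}
If iteration $m$ is slow, then $\|v_k\|+\|v_{k+1}\|+\|s_k\|\lesssim\omega_k\sqrt U$ for $0\le k\le m$.
\end{lemma}

\begin{proof}
We start with a rough bound. By \eqref{eq:basic}, $\|v_{k+1}\|\le\sum_{j\le k}\beta^{k-j}t_j\|g_j\|$ and $t_j^2G_j\lesssim D_j$. The Cauchy--Schwarz inequality and \eqref{eq:sums} give $\|v_{k+1}\|^2\lesssim\omega_kU/\theta$, and the same bound then holds for $\|v_k\|^2$. Since $\lambda\le\theta^2$ and $\rho\sqrt U\le\theta^3$, it follows that
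\begin{equation}\label{eq:xi}
\xi_k:=(\lambda+\rho\|v_k\|)\|v_k\|^2\lesssim\big(\theta^2+\theta^{5/2}\omega_k^{1/2}\big)\frac{\omega_kU}\theta\lesssim\theta\omega_k^2U.
\end{equation}
For $\varphi(u)=f(x^{k-1}+uv_k)$, integration by parts and Assumption \ref{ass:hess} give
\begin{equation}\label{eq:trap}
\big|2D_{k-1}+(g_{k-1}+g_k)^\top v_k\big|=\Big|\int_0^1(2u-1)\big(\varphi''(u)-\varphi''(0)\big)\,du\Big|\le\xi_k.
\end{equation}

Now let $T_k=\|v_k\|^2+g_{k-1}^\top v_k+D_{k-1}$. Since $\nabla f$ is $1$-Lipschitz, we have $\frac12\|v_k\|^2\le T_k\le\frac32\|v_k\|^2$. In particular, $T_0=0$. If $t_k=1$, then $v_{k+1}+g_k=\beta v_k$, and by \eqref{eq:trap}
\[
T_{k+1}=\beta(\beta v_k-g_k)^\top v_k+D_k\le\beta\big(\|v_k\|^2-g_k^\top v_k\big)+D_k\le\beta(T_k+D_{k-1}+\xi_k)+D_k.
\]
If $t_k\le1/2$, then by \eqref{eq:basic}
\[
T_{k+1}\le\frac32\Big(\frac14\|v_k\|+t_k\|g_k\|\Big)^2\le\frac38T_k+\frac{3D_k}{\sigma\eta}.
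\]
In both cases, $T_{k+1}\le\beta T_k+D_{k-1}+3D_k/(\sigma\eta)+\xi_k$. Unrolling this recursion with \eqref{eq:sums} and \eqref{eq:xi} yields $T_{k+1}\lesssim\omega_k^2U$. This bounds $v_{k+1}$ and $v_k$. The bound on $s_k$ follows from \eqref{eq:gbound}.
\end{proof}

\begin{proposition}\label{prop:window}
If iteration $m$ is slow, then
\[
S_m:=\sum_{k=0}^m\beta^{(m-k)/2}G_k\lesssim\theta U_m+D_m+\frac{\beta^{m/2}}\theta D_0.
\]
\end{proposition}

\begin{proof}
We apply Lemma \ref{lem:key} with a moving average of the Hessians, which is used only in the analysis:
\[
B_0=\nabla^2f(x^0),\qquad B_{k+1}=\beta B_k+\theta\nabla^2f(x^{k+1}).
\]
The matrix $B_k$ is a convex combination of the Hessians at $x^0,\dots,x^k$, so $\|B_k\|\le1$. For $1\le j\le k$, the points $x^0,\dots,x^{j-1}$ have total weight $\beta^{k-j+1}$ in this combination.

Let $k\le m$, and let $u$ lie on a segment joining $0$ to $s_k$, $-v_k$ or $v_{k+1}$. Assumption \ref{ass:hess}, Lemma \ref{lem:vel} and \eqref{eq:sums} give
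\[
\|\nabla^2f(x^k+u)-B_k\|\le\lambda+\rho\|u\|+\rho\sum_{j=1}^k\beta^{k-j+1}\|v_j\|\lesssim\theta^2+\frac{\rho\,\omega_k\sqrt U}\theta\lesssim\theta^2\omega_k.
\]
By Taylor's formula, Lemma \ref{lem:key} applies with $B=B_k$, $e=e_k$ and $r=r_k$, where
\[
e_k\lesssim\theta^2\omega_k^3U,\qquad\|r_k\|\lesssim\theta^2\omega_k^2\sqrt U.
\]
We also have $\|B_{k+1}-B_k\|=\theta\|\nabla^2f(x^{k+1})-B_k\|\lesssim\theta^3\omega_k$.

Write $W_k=W_k(B_k)$. For $k<m$, the errors that enter the recursion for $W_k$ satisfy
\begin{gather*}
|W_{k+1}-W_{k+1}(B_k)|=|v_{k+1}^\top(B_{k+1}-B_k)s_{k+1}|\lesssim\theta^3\omega_k^3U,\qquad
\theta|r_k^\top v_{k+1}|\lesssim\theta^3\omega_k^3U,\\
r_k^\top(g_k+g_{k+1})\le\frac\theta8(G_k+G_{k+1})+\frac4\theta\|r_k\|^2,\qquad\frac4\theta\|r_k\|^2\lesssim\theta^3\omega_k^4U.
\end{gather*}
Set $E_k=C_1\theta^2\omega_k^4U$, where $C_1\lesssim1$ is large enough. Then $100e_k\le E_k$ for $k\le m$, and \eqref{eq:keyb} gives
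\[
W_{k+1}\le\max\{\beta W_k,E_k\}+\theta E_k+\frac\theta8(G_k+G_{k+1})\qquad(k<m).
\]
Let $Z_k=\max\{\beta W_k-E_k,0\}$. Since $\beta E_k\le E_{k+1}$, we get
\[
Z_0\le G_0,\qquad Z_{k+1}\le\beta\Big(Z_k+\theta E_k+\frac\theta8(G_k+G_{k+1})\Big)\qquad(k<m).
\]
Put $w_k=\beta^{(m-k)/2}$, multiply the last inequality by $w_{k+1}$ and sum over $k<m$. Using $\beta w_{k+1}=\sqrt\beta\,w_k$ and $1-\sqrt\beta\ge\theta/2$, we obtain
\begin{equation}\label{eq:Zsum}
\sum_{k=0}^mw_kZ_k\le\frac{2w_0G_0}\theta+2\sum_{k=0}^mw_kE_k+\frac12S_m.
\end{equation}

On the other hand, \eqref{eq:keya} gives $G_k\le Z_k+2E_k+D_k-\beta^2D_{k-1}$, and
\[
\sum_{k=0}^mw_k(D_k-\beta^2D_{k-1})=D_m+(1-\beta^{3/2})\sum_{k<m}w_kD_k\le D_m+2\theta U.
\]
Together with \eqref{eq:Zsum}, this yields
\[
\frac12S_m\le\frac{2w_0G_0}\theta+4\sum_{k=0}^mw_kE_k+D_m+2\theta U.
\]
Finally, $\sum_kw_kE_k=C_1\theta^2U\sum_k\beta^{(m-k)/4}\le4C_1\theta U$, and $G_0\lesssim D_0$ by \eqref{eq:gbound}.
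\end{proof}

\subsection{Complexity analysis}\label{sec:compl}

We return to a general stepsize $\alpha$. After $N\ge1$ iterations, let $\Delta_N=f(x^0)-f(x^N)\le\Delta$. For gradient descent with stepsize $\alpha$, the squared gradient norms add up to $\mathcal O(\Delta_N/\alpha)$. The curve search method gains a factor $\theta$ outside a small set of iterations.

\begin{proposition}\label{prop:sum}
There exists a set $\mathcal E\subseteq\{0,\dots,N-1\}$ such that
\[
|\mathcal E|\le\frac{32\alpha^3\rho^2\Delta_N}{\theta^7}+\frac5\theta\log\frac1\theta,\qquad
\sum_{k<N,\ k\notin\mathcal E}\|g_k\|^2\lesssim\frac{\theta\Delta_N}\alpha.
\]
\end{proposition}

\begin{proof}
By scaling, we may take $\alpha=1$. Let $K=\lceil1/\theta\rceil$ and $m_0=\lceil4\theta^{-1}\log(1/\theta)\rceil$. Then $\beta^K\ge1/4$ and $\beta^{m_0/2}\le\theta^2$. Let $\mathcal E$ consist of the indices $k<N$ for which
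\[
k<m_0,\qquad\text{or}\qquad k\ge N-K,\qquad\text{or}\qquad k<N-K\ \text{ and }\ \rho^2U_{k+K}>\theta^6/2.
\]
Since $\sum_{m<N}U_m\le16\Delta_N/\theta$, at most $32\rho^2\Delta_N/\theta^7$ indices are of the third kind. Moreover, $m_0+K\le5\theta^{-1}\log(1/\theta)$. This proves the bound on $|\mathcal E|$.

Let $k\notin\mathcal E$ and $k\le m\le k+K$. Then $U_m\le\beta^{-K/16}U_{k+K}\le2U_{k+K}$, so iteration $m$ is slow. Also $\beta^{(m-k)/2}\ge1/2$, and therefore $G_k\le2\theta\sum_{m=k}^{k+K}\beta^{(m-k)/2}G_k$. Summing over $k$ and applying Proposition \ref{prop:window}, we get
\[
\sum_{k<N,\ k\notin\mathcal E}G_k\le2\theta\sum_{\substack{m_0\le m<N\\ m\text{ slow}}}S_m
\lesssim\theta\sum_{m<N}(\theta U_m+D_m)+D_0\sum_{m\ge m_0}\beta^{m/2}\lesssim\theta\Delta_N.\qedhere
\]
\end{proof}

The main result of the paper now follows.

\begin{proposition}[Main result]\label{prop:main}
Let Algorithm \ref{alg:cs} use the directions \eqref{eq:hb}, and let Assumptions \ref{ass:f}, \ref{ass:hess} and \ref{ass:par} hold. Let $\epsilon>0$ and $\Lambda=\max\{\lambda,\sqrt{\rho\epsilon}\}$, and suppose that $\theta^2\ge\alpha\Lambda$. After any number $N\ge1$ of iterations,
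\begin{equation}\label{eq:main}
\#\{k<N:\|g_k\|\ge\epsilon\}\le\bar C\Big(\frac{\theta\Delta_N}{\alpha\epsilon^2}+\frac1\theta\log\frac1\theta\Big),
\end{equation}
where $\bar C$ depends only on $\sigma$, $\delta$ and $\eta/\alpha$. If $N\le k_\epsilon$, the right-hand side also bounds the number of function evaluations in these iterations.

In particular, if $0<\Lambda\le L/100$, $\alpha=1/L$ and $\beta=1-\sqrt{\Lambda/L}$, then an iterate with $\|g_k\|<\epsilon$ is reached within
\begin{equation}\label{eq:main2}
\mathcal O\Big(\frac{\Delta\sqrt{L\Lambda}}{\epsilon^2}+\sqrt{\frac L\Lambda}\,\log\frac L\Lambda\Big)
\end{equation}
function and gradient evaluations. For a $\rho$-Lipschitz Hessian, this is
\[
\mathcal O\Big(\frac{\Delta L^{1/2}\rho^{1/4}}{\epsilon^{7/4}}+\frac{L^{1/2}}{(\rho\epsilon)^{1/4}}\log\frac{L^2}{\rho\epsilon}\Big).
\]
\end{proposition}

\begin{proof}
The hypothesis gives $\theta^8\ge\alpha^4\rho^2\epsilon^2$, that is, $\alpha^3\rho^2/\theta^7\le\theta/(\alpha\epsilon^2)$. So the size of the set $\mathcal E$ in Proposition \ref{prop:sum} is bounded as in \eqref{eq:main}. By the same proposition, the number of indices outside $\mathcal E$ with $\|g_k\|\ge\epsilon$ is $\lesssim\theta\Delta_N/(\alpha\epsilon^2)$. This proves \eqref{eq:main}.

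If $N\le k_\epsilon$, the left-hand side of \eqref{eq:main} equals $N$. By \eqref{eq:logs}, applied to the scaled problem, the number of function evaluations is $\lesssim N+\log(\|g_0\|/\epsilon)$. By \eqref{eq:gbound} we have $\|g_0\|^2\lesssim\Delta_N/\alpha$, and hence
\[
2\log\frac{\|g_0\|}\epsilon\le\frac{\theta\|g_0\|^2}{\epsilon^2}+\log\frac1\theta\lesssim\frac{\theta\Delta_N}{\alpha\epsilon^2}+\log\frac1\theta.
\]
The claim on function evaluations follows after enlarging $\bar C$. The remaining bounds are obtained by substitution.
\end{proof}

\begin{remark}\label{rem:opt}
The main theorem of \cite{zhou} gives an absolute constant $c_0>0$ with the following property. For given $\Delta,L,\rho>0$ and all sufficiently small $\epsilon$, every deterministic method that queries function values and gradients needs at least $c_0\Delta L^{1/2}\rho^{1/4}\epsilon^{-7/4}$ queries in the worst case. The worst case is taken over functions in any dimension with gap at most $\Delta$, $L$-Lipschitz gradient and $\rho$-Lipschitz Hessian. In this setting, the leading term in Proposition \ref{prop:main} is thus optimal in $\epsilon$, $\Delta$, $L$ and $\rho$.
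\end{remark}

\begin{remark}\label{rem:moduli}
A uniformly continuous Hessian on $\mathbb R^n$ has a positive, nondecreasing, concave modulus of continuity $\varpi$. Let $r_\epsilon$ solve $r_\epsilon\varpi(r_\epsilon)=\epsilon$. Since $\varpi(r)\le\varpi(r_\epsilon)(1+r/r_\epsilon)$, Assumption \ref{ass:hess} holds with $\lambda=\varpi(r_\epsilon)$ and $\rho=\lambda/r_\epsilon$. Then $\Lambda=\varpi(r_\epsilon)$, and the leading term of \eqref{eq:main2} is
\[
\Delta\sqrt{L\varpi(r_\epsilon)}\,\epsilon^{-2}=o(\epsilon^{-2}).
\]
For $\varpi(r)=Hr^\nu$ with $\nu\in(0,1]$, it equals $\Delta L^{1/2}H^{\frac1{2+2\nu}}\epsilon^{-\frac{4+3\nu}{2+2\nu}}$. This is the rate obtained in \cite{MT} with restarts and averaging.
\end{remark}

\subsection{The parameter-free case}

The parameters in Proposition \ref{prop:main} depend on the constants of the problem. If they are chosen badly, the $\mathcal O(\epsilon^{-2})$ guarantee of Proposition \ref{prop:eps2} still holds. A bad choice can also be detected, because \eqref{eq:main} involves only observable quantities.

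Fix $M=0$, $\sigma=1/4$, $\delta=1/2$ and $\eta=\alpha/2$, so that $\bar C$ is an absolute constant. Given $\epsilon\in(0,1/10]$, let $\mathcal T$ be the set of numbers $2^{-j}/10$, $j=0,1,\dots$, that are at least $\epsilon$. For $\kappa=\epsilon,2\epsilon,4\epsilon,\dots$, and for each $\theta\in\mathcal T$ in turn, proceed as follows.
\begin{itemize}
\item Run Algorithm \ref{alg:cs} from the current point, with zero initial momentum, $\alpha=\theta/\kappa$ and $\beta=1-\theta$. Stop the whole procedure as soon as $\|g_k\|<\epsilon$.
\item Abandon the run after the first iteration at which its number of function evaluations exceeds the right-hand side of \eqref{eq:main}, with $\Delta_N$ the decrease achieved in that run.
\end{itemize}

\begin{proposition}\label{prop:free}
Let Assumption \ref{ass:f} hold. Let $(\lambda,\rho)$ be any pair satisfying Assumption \ref{ass:hess}, and let $\Lambda=\max\{\lambda,\sqrt{\rho\epsilon}\}$. The procedure above stops after at most
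\[
30\bar C\,\Delta\sqrt{L\Lambda}\,\epsilon^{-2}+\mathcal O\big(\epsilon^{-1}\log^2(1/\epsilon)\big)
\]
function evaluations, and at most as many gradient evaluations. The constant in the second term depends only on $L$ and $\Delta$.
\end{proposition}

\begin{proof}
See Appendix \ref{app:free}.
\end{proof}

\section{The case of heavy-ball with nonmonotone searches}\label{sec:nm}

In \cite{DLM}, the nonmonotone rule is what allows the method to retrace the pure heavy-ball iterates on a strongly convex example. In the nonconvex case, the same tolerance loses the accelerated rate, already for $M=1$.

\begin{proposition}\label{prop:lower}
For all $\alpha,L,\rho>0$ there exists $\bar\Delta$ with the following property. Let Algorithm \ref{alg:cs} use the directions \eqref{eq:hb}, with $x^0=0$, $M\ge1$, $0<\eta\le\alpha$ and $\sigma,\delta\in(0,1)$. For every $\beta\in[0,1]$ and $\epsilon\in(0,1/\alpha]$, there exists $f\in C^2(\mathbb R)$ such that $|f''|\le L$, $f''$ is $\rho$-Lipschitz, $f(0)-\inf f\le\bar\Delta$, and
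\[
k_\epsilon>(\alpha\epsilon)^{-2}.
\]
\end{proposition}

\begin{proof}
By scaling, we may take $\alpha=1$. Let $N=\lceil\epsilon^{-2}\rceil$, so that $N\epsilon^2\le2$.

For $h\ge1$ and $a,b,y\in[-1,1]$, let $p$ be the polynomial of degree at most five with
\[
p(0)=0,\quad p(h)=y,\quad p'(0)=a,\quad p'(h)=b,\quad p''(0)=p''(h)=0.
\]
Writing $p(x)=hP(x/h)$, we see that $|p|\le C_0h$, $|p''|\le C_0/h$ and $|p'''|\le C_0/h^2$ on $[0,h]$, where $C_0$ is an absolute constant. Fix an integer $h\ge1$ with $C_0/h\le\min\{L,\rho\}$, and call any translate of the graph of such a $p$ on $[0,h]$ a \emph{joint}. A $C^1$ function made of affine pieces and joints has the required regularity. Let $K=8h$.

Suppose first that $\beta\le1-1/(2K)$. The pure heavy-ball iterates for the function $-\epsilon x$ satisfy $\epsilon\le v_{k+1}\le2K\epsilon$. Let $f(x)=-\epsilon x$ for $x\le x^N$, and continue $f$ by a joint and a constant. Each of the first $N$ unit steps decreases $f$ by at least $\epsilon^2\ge\sigma\eta\epsilon^2$, so it is accepted. Thus $k_\epsilon>N$ and $\inf f\ge-4K-C_0h$.

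Suppose now that $\beta>1-1/(2K)$, so that $\beta^j\ge1/2$ for $j\le K$. Let $a_k=\epsilon$ if $k>K$ is odd, and $a_k=1$ otherwise. Define the points $x^k$ by $v_0=0$ and $v_{k+1}=\beta v_k+a_k$. Then $x^K\le K^2$, and
\[
v_{k+1}=\sum_{j=0}^k\beta^ja_{k-j}\ge\frac K4=2h\qquad\text{for }k\ge K.
\]
Let $f(x)=-x$ for $x\le x^K$. At the points $x^K,\dots,x^{K+2N}$, prescribe $f'(x^k)=-a_k$ and
\[
f(x^{K+2j})=-x^K-j\epsilon^2,\qquad f(x^{K+2j+1})=f(x^{K+2j})-1.
\]
Consecutive values differ by at most $1$, and consecutive points are at least $2h$ apart. We can therefore fill each gap with a joint, a constant piece at height $f(x^k)$, and a second joint. After the last point, continue by a joint and a constant. Then $\inf f\ge-K^2-3-C_0h$.

It remains to check that the unit step is accepted for each $k<K+2N$. If $k<K$ or $k$ is even, then $a_k=1$ and $f(x^{k+1})\le f(x^k)-1\le R_k-\sigma\eta$. If $k>K$ is odd, then $M\ge1$ gives
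\[
f(x^{k+1})=f(x^{k-1})-\epsilon^2\le R_k-\sigma\eta\epsilon^2.
\]
Hence the algorithm generates the points $x^k$, and $k_\epsilon>N$. The value $\bar\Delta=K^2+3+C_0h$ covers both cases.
\end{proof}

\begin{remark}
Consider functions with $L$-Lipschitz gradient, $\rho$-Lipschitz Hessian and gap at most $\bar\Delta$. Fix $\alpha=1/L$, fix $\eta,\sigma,\delta$ as in Assumption \ref{ass:par}, and choose the best $\beta\in[0,1]$ for each $\epsilon$. For $M=0$, the worst-case evaluation complexity is $\Theta(\epsilon^{-7/4})$, by Proposition \ref{prop:main} and Remark \ref{rem:opt}. For each $M\ge1$, it is $\Theta(\epsilon^{-2})$, by Propositions \ref{prop:eps2} and \ref{prop:lower}. The construction above uses only unit steps, so its lower bound also applies to the pure heavy-ball method with the same $\alpha$. The monotone search therefore improves the worst-case order of the method it globalizes.
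\end{remark}

\section{Conclusions}\label{sec:concl}

The heavy-ball curve search method of \cite{DLM} needs $\mathcal O(\epsilon^{-2})$ evaluations for all values of its parameters, with no bound on the ratio between momentum and gradient. With a monotone search and suitable constant parameters, it is faster for every modulus of continuity of the Hessian, and it attains the optimal order $\epsilon^{-7/4}$ in the Lipschitz case. With a nonmonotone search and a fixed gradient stepsize, the order $\epsilon^{-2}$ is exact.

These are worst-case results, and we have not studied their effect on practical tuning. The constants were not optimized. In particular, $\bar C$ grows as $\sigma\to0$, and the constant in Proposition \ref{prop:eps2} is exponential in $M$. We do not know whether either dependence is necessary.

\appendix
\section{Proof of Proposition \ref{prop:free}}\label{app:free}

\begin{proof}
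The pair $(2L,0)$ also satisfies Assumption \ref{ass:hess}, so we may suppose that $\Lambda\le2L$. Then $\mu=\max\{\epsilon,\sqrt{\Lambda/(200L)}\}\le1/10$, and there exists $\theta_*\in\mathcal T$ with $\mu\le\theta_*<2\mu$.

If $\kappa\ge\max\{\theta_*L,\Lambda/\theta_*\}$, the run with parameters $(\kappa,\theta_*)$ has $\alpha\le1/L$ and $\theta_*^2\ge\alpha\Lambda$. By Proposition \ref{prop:main}, this run is never abandoned and reaches a point with $\|g_k\|<\epsilon$. Hence every value of $\kappa$ that is used satisfies
\[
\kappa\le\bar\kappa:=(1+4L)\epsilon+30\sqrt{L\Lambda}.
\]
In particular, there are $\mathcal O(\log(1/\epsilon))$ values of $\kappa$ and $\mathcal O(\log^2(1/\epsilon))$ runs.

Apart from its last curve search, a run that decreases $f$ by $D$ uses at most $\bar C(\bar\kappa D\epsilon^{-2}+\theta^{-1}\log(1/\theta))$ function evaluations. All runs are monotone, so their decreases add up to at most $\Delta$. Since $\sum_{\theta\in\mathcal T}\theta^{-1}\le2/\epsilon$, these costs add up to at most
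\[
\bar C\bar\kappa\Delta\epsilon^{-2}+\mathcal O\big(\epsilon^{-1}\log^2(1/\epsilon)\big).
\]

It remains to bound the last search of each run. At every iteration performed, $\epsilon\le\|g_k\|\le\sqrt{2L\Delta}$. The inequality $\|v_{k+1}\|\le\beta\|v_k\|+\alpha\|g_k\|$ then gives $\|v_k\|\le\alpha\sqrt{2L\Delta}/\theta$. Moreover, $\theta\ge\epsilon$ and $\epsilon/\bar\kappa\le\alpha\le1/\epsilon$. Apply Proposition \ref{prop:step} with $c_1=\alpha/2$ and $c=\max\{1,\alpha\}$. By the explicit value of $\Gamma$, the bound $1/t_k\le\Gamma z_k/\epsilon$ is at most polynomial in $1/\epsilon$. Each search therefore uses $\mathcal O(\log(1/\epsilon))$ evaluations. The last searches together use $\mathcal O(\log^3(1/\epsilon))$, which is absorbed in the second term.
\end{proof}

\end{document}
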